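# Controllability of Dynamic Soaring by Rolling Alone: A Necessary and Sufficient Condition in Logistic Wind Shear, Away from Knife-Edge Flight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Albatrosses draw energy from wind shear through a maneuver called dynamic soaring (DS). Eisa and Pokhrel modeled DS as a seven-dimensional system with a logistic wind profile, a constant lift coefficient, and the roll rate as its only input. Their main theorem gives local controllability along the zero-input trajectory from one numerical initial state, for one set of parameters. We decide the question for all positive parameter values and all initial states with roll angle other than $\pm90^\circ$ (knife-edge flight). Local controllability in small time fails exactly when the wings are level and the heading is parallel to the wind. From every other such state, the linearization is controllable on every time interval. For knife-edge flight we prove the positive conclusion at almost every initial state. The proof is analytic and uses no machine computation.

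## 1. Introduction

### 1.1. Flight physics of soaring birds

A soaring bird gains energy by climbing into a wind that strengthens with altitude and then descending with it. The usual model is a point mass without thrust, steered by its lift coefficient and roll angle [2, 10]. If the lift coefficient is fixed, the bird can only rotate the lift about its velocity. One input must then govern position, velocity and roll angle together.

### 1.2. Motivation: which flights can be steered by rolling?

Mir, Taha, Eisa and Maqsood [8] applied geometric control theory to DS with several angular rates as inputs. The closest earlier work is that of Eisa and Pokhrel [5], who kept only the roll rate. They state local controllability along the zero-input trajectory from

$$(x,y,z,V,\gamma,\psi,\phi)=(0,0,10,14,0.6,1.4,-0.1), \tag{1.1}$$

using a computer evaluation of Lie brackets and a criterion of Bianchini and Stefani [1]. Related studies [7, 9] develop extremum seeking control (ESC) for DS. We know of no earlier classification of the controllable flights.

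By analyticity, a rank computation at one point extends to almost every point. It does not locate the exceptions, which could depend on the bird and the wind. Sontag's theorem on the nonsingularity of generic inputs [12] does not locate them either, since the reference input here is prescribed.

### 1.3. Contribution and organization of this paper

Theorem 3.5 identifies all exceptions with $\cos\phi\ne0$, for all positive parameters. They are the wings-level flights directly into or with the wind.

The proof has two steps. We first evaluate a controllability determinant at a limiting point over a complex pole of the wind profile. This settles every trajectory whose variables satisfy no algebraic relation. We then show that a relation either is impossible, forces the exceptional flight, or leads back to the same limiting point. Excluding relations through their leading terms is a method from the theory of Painlevé equations [13]. Linearizing at a dominant balance goes back to Kovalevskaya; see [3].

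Section 2 gives the model and section 3 the controllability analysis. Section 4 applies the result to ESC trajectories. The appendices contain the facts on series and the determinant computation.

## 2. Problem formulation of dynamic soaring

### 2.1. Wind shear model

As in [2, 5], the wind speed and its gradient are

$$W(z)=\frac{W_0}{1+e^{-z/\delta}},\qquad G=\frac{dW}{dz}=\frac{W(W_0-W)}{W_0\delta}. \tag{2.1}$$

The function $W$ is rational in $X=e^{z/\delta}$. It has simple poles at the complex altitudes where $X=-1$.

### 2.2. Flight dynamics model

Let $(x,y,z)$ be the position, $V$ the airspeed, and $\gamma,\psi,\phi$ the flight path, heading and roll angles. Lift and drag per unit mass are $\ell V^2$ and $dV^2$. In the notation of [5], $\ell=\rho SC_L/(2m)$ and $d=\rho SC_D/(2m)$. With $\dot W=G\dot z$, the equations of motion are

$$\begin{aligned}
\dot x&=V\cos\gamma\cos\psi,& \dot V&=-dV^2-g\sin\gamma+\dot W\cos\gamma\sin\psi,\\
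\dot y&=V\cos\gamma\sin\psi-W,& V\dot\gamma&=\ell V^2\cos\phi-g\cos\gamma-\dot W\sin\gamma\sin\psi,\\
\dot z&=V\sin\gamma,& V\dot\psi\cos\gamma&=\ell V^2\sin\phi+\dot W\cos\psi .
\end{aligned} \tag{2.2}$$

We abbreviate them as $\dot{\mathbf y}=\mathbf F(\mathbf y,\phi)$. Adding $\dot\phi=u$ gives the control-affine system

$$\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf b u,\qquad \mathbf x=(\mathbf y,\phi), \tag{2.3}$$

on the state space $V>0$, $|\gamma|<\pi/2$. The constants $\ell,d,g,\delta,W_0$ are arbitrary positive numbers.

The code printed in the arXiv version of [5] treats lift and drag as symbols independent of $V$. We retain their dependence on $V$ and do not use those bracket computations.

## 3. Geometric control analysis of dynamic soaring

### 3.1. Overview of controllability along a trajectory

Inputs are bounded and measurable, with values in an interval $U$ that contains $0$ in its interior.

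**Definition 1.** The *reference trajectory* $\mathbf x^*$ is the maximal solution of (2.3) with $u=0$ and $\mathbf x^*(0)=\mathbf x_0$.

- **D1.1** $R(\mathbf x_0,\le T)$ is the set of states reachable from $\mathbf x_0$ in time at most $T$.
- **D1.2** The system is *locally controllable* (LC) along $\mathbf x^*$ if $\mathbf x^*(T)\in\operatorname{int}R(\mathbf x_0,\le T)$ for all sufficiently small $T>0$.
- **D1.3** A trajectory is *regular* if its linearization is controllable on every interval $[t_0,t_1]$, $t_0<t_1$, in its domain.
- **D1.4** A state is *planar* if $\sin\phi=\cos\psi=0$.

Our positive results hold for every $T$ for which the trajectory exists. The negative result concerns small times only.

Recall that a linear system fails to be controllable on an interval exactly when a nonzero adjoint solution annihilates the input vector there. We also use the classical linear test [4, Chapter 3].

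**Theorem 3.1 (linear test).** *Suppose the linearization along $(\bar{\mathbf x},\bar u)$ is controllable on $[t_0,t_1]$. Then any state near $\bar{\mathbf x}(t_0)$ can be steered on this interval to any state near $\bar{\mathbf x}(t_1)$. The correction to $\bar u$ can be taken smooth, with each $C^k$ norm bounded by a constant times the sum of the endpoint deviations.*

For this form, choose seven smooth corrections whose linearized endpoints form a basis, and apply the implicit function theorem to their coefficients.

### 3.2. An algebraic formulation of flight at constant roll angle

Fix a reference trajectory and put $a=\ell\cos\phi_0$ and $c=\ell\sin\phi_0$. Define

$$s=V\sin\gamma,\quad h=V\cos\gamma,\quad \tau=h/s,\quad r=V/s,$$

$$v_1=h\cos\psi,\quad v_2=h\sin\psi,\quad w=v_2-W,\quad p=he^{i\psi},\quad q=he^{-i\psi}.$$

The function $s$ is not identically zero. Otherwise (2.2) would give both $aV^2=g$ and $\dot V=-dV^2$. Hence

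$$\mathcal K=\mathbb C(W,s,\tau,r,e^{i\psi})$$

is a field of meromorphic functions of time, in which $r^2=1+\tau^2$ and $pq=s^2\tau^2$.

A prime denotes $d/dz=s^{-1}d/dt$. Put

$$\sigma=-\frac g{s^2}+r(a\tau-d),\qquad \kappa=-dr-\frac{ar}\tau,\qquad \Omega=\frac{cr^2}\tau,\qquad \kappa_\pm=\kappa\pm i\Omega .$$

Then (2.2) gives

$$s'=\sigma s,\qquad p'=iG+\kappa_+p,\qquad q'=-iG+\kappa_-q, \tag{3.1}$$

$$v_1'=\kappa v_1-\Omega v_2,\qquad w'=\kappa v_2+\Omega v_1, \tag{3.2}$$

$$\frac{h'}h=\kappa+\frac{Gv_2}{h^2},\qquad \psi'=\Omega+\frac{G\cos\psi}h, \tag{3.3}$$

$$\frac{\tau'}\tau=\frac g{s^2}-\frac{ar^3}\tau+\frac{iG}2\Big(\frac1p-\frac1q\Big), \tag{3.4}$$

$$(V^2)'=-2g+2Gv_2-2drV^2. \tag{3.5}$$

Every construction below works equally with $-i$ in place of $i$. This exchanges $p$ and $q$.

Introduce

$$\zeta=-W/G=-\delta(1+X),\qquad P=\zeta/\tau,\qquad Q=iW/p,\qquad N=iW/q.$$

Let $\mathcal R$ be the $\mathbb C$-algebra generated by indeterminates $\zeta,P,Q,N$, by $r=(1+\zeta^2/P^2)^{1/2}$, and by $P^{-1},r^{-1},(\zeta+\delta)^{-1}$. It is an integral domain algebraic over $\mathbb C[\zeta,P,Q,N]$. Evaluation along the trajectory maps it to $\mathcal K$.

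For $\varepsilon=\pm1$, define the point

$$\mathcal P_\varepsilon:\quad \zeta=N=0,\quad r=\varepsilon,\quad P=-\frac3{\varepsilon a+ic},\quad Q=1+\beta,\qquad \beta=3\,\frac{\varepsilon a-ic}{\varepsilon a+ic}. \tag{3.6}$$

**Lemma 3.2.** *For every $\phi_0$ there is $\Delta\in\mathcal R$, nonzero at both points $\mathcal P_\varepsilon$, such that the reference trajectory is regular whenever the image of $\Delta$ in $\mathcal K$ is nonzero.*

The proof is in Appendix B.

### 3.3. Trajectories that satisfy an algebraic relation

In this subsection, limits and the symbols $O,o,\sim,\asymp$ refer to leading terms of Puiseux series. In particular, $\asymp$ means that the leading exponents agree. Appendix A lists the facts we use.

**Lemma 3.3.** *If $a\ne0$ and $\mathbf x_0$ is not planar, then $s$ is transcendental over $\mathbb C(W)$.*

*Proof.* Suppose $s$ is algebraic. Then so is $\sigma$, hence so are $\tau,r,h$, and by (3.3) so is $v_2$. Thus $\mathcal K$ consists of algebraic functions of $X$.

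*Step 1: no branch of $s$ has a pole at a finite complex altitude $z_*$.* Suppose one does, and expand in $Z=z-z_*$. Then $\sigma\asymp Z^{-1}$, which forces $\tau\asymp Z^{-1/2}$ and $\kappa_\pm=O(Z^{-1/2})$.

The functions $f_\pm=v_1\pm iw$ satisfy $f_\pm'=\kappa_\pm(f_\pm\pm iW)$. If $f_\pm$ has a pole, then $f_\pm'\asymp f_\pm/Z$, so $f_\pm=O(Z^{1/2}W)$. If $W$ were finite at $z_*$, both $p$ and $q$ would be bounded, contrary to $pq=s^2\tau^2$. Therefore

$$v_2\sim W\asymp Z^{-1},\qquad v_1,w=O(Z^{-1/2}),\qquad s\asymp Z^{-1/2}.$$

It follows that $h=\varepsilon_1v_2+O(1)$ and $V=\varepsilon_2v_2+O(1)$ for some signs $\varepsilon_1,\varepsilon_2$. Put $\hat a=\varepsilon_1\varepsilon_2a$, $\hat c=\varepsilon_1c$ and $\hat d=\varepsilon_2d$. Equations (3.1) and (3.2) become

$$\begin{aligned}
ss'&=\hat av_2^2-\hat dv_2s+O(Z^{-1}),\\
sv_1'&=-\hat cv_2^2-\hat dv_2v_1+O(Z^{-1}),\\
sw'&=-\hat dv_2^2-\hat av_2s+\hat cv_2v_1+O(Z^{-1}).
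\end{aligned}$$

The combination $M=\hat av_1+\hat cs$ satisfies $M'=O(Z^{-1/2})M+O(Z^{-1/2})$, so it is bounded. Substituting $\hat av_1=M-\hat cs$ gives

$$(\hat aw+\hat ds)'=-(\ell^2+d^2)v_2+O(Z^{-1/2})\asymp Z^{-1}.$$

The derivative of a Puiseux series has no $Z^{-1}$ term, so this is a contradiction.

*Step 2: the case $c=0$.* Since $\mathbf x_0$ is not planar, $v_1\ne0$. At a pole of $W$ we therefore have $\kappa_\pm=v_1'/v_1=O(Z^{-1})$. Equation (3.1) gives $Z^{-1}=O(p)$ and $Z^{-1}=O(q)$, hence $Z^{-1}=O(h)$.

As $s$ is bounded, $ss'=-g-dVs+aVh\asymp h^2$. But boundedness also gives $ss'=o(Z^{-1})$, a contradiction.

*Step 3: if $c\ne0$, then $s$ has no pole at $X=0$ or $X=\infty$.* At either point $G$ is a local parameter. Suppose $s\asymp G^{-k}$ with $k>0$. Then $\sigma\to\sigma_0=\mp k/\delta$, which is real and nonzero. Thus $\tau$ and $r$ have finite limits $\tau_0$ and $r_0\ne0$.

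All logarithmic derivatives are bounded here. If $\tau_0=0$, then $\kappa_\pm\asymp1/\tau$, and (3.1) gives $p\asymp q\asymp G\tau$. This implies $s\asymp G$, which is false. Hence $\tau_0\ne0$.

We may assume $p=O(q)$, so $q\to\infty$. Since $\tau'/\tau\to0$, equation (3.4) gives $p\asymp G$. Consequently $q\asymp G^{-2k-1}$ and $\kappa_-\to(2+1/k)\sigma_0$.

Choose $\Gamma=\Gamma_1+i\Gamma_2$ with $\sin\Gamma=1/r_0$ and $\cos\Gamma=\tau_0/r_0$. The limits of $\sigma$ and $\kappa_-$ read

$$a\cos\Gamma-d\sin\Gamma=\sigma_0\sin^2\Gamma,\qquad a\sin\Gamma+d\cos\Gamma+ic=-\Big(1+\frac1{2k}\Big)\sigma_0\sin2\Gamma.$$

Since $c\ne0$, we have $\Gamma_2\ne0$. The imaginary part of the first equation gives

$$a\sin\Gamma_1+d\cos\Gamma_1=-\sigma_0\sin2\Gamma_1\cosh\Gamma_2.$$

The real part of the second then gives

$$\sin2\Gamma_1\Big[\Big(1+\frac1{2k}\Big)\cosh2\Gamma_2-\cosh^2\Gamma_2\Big]=0.$$

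The bracket is positive. Thus $\sin2\Gamma_1=0$ and $a\sin\Gamma_1+d\cos\Gamma_1=0$, which is impossible because $ad\ne0$.

*Step 4: conclusion for $c\ne0$.* Having no poles, $s$ is constant. Then $\sigma=0$, so $\tau,r,h,\kappa,\Omega$ are constant. By (3.3), $Gv_2$ is constant too. At a pole of $W$, both $v_2$ and $v_1$ are bounded, while $w'\asymp Z^{-2}$. This contradicts (3.2). ∎

**Lemma 3.4.** *Suppose that $a\ne0$, that $W,s$ are algebraically independent, and that $\tau$ is algebraic over $\mathbb C(W,s,e^{i\psi})$. Then the reference trajectory is regular.*

*Proof.* There are two alternatives.

- **(I)** $e^{i\psi}$ is algebraic over $\mathbb C(W,s)$. Let $\mathcal L$ be the algebraic closure of $\mathbb C(W)$, and set $\partial_\psi=0$.
- **(II)** $W,s,e^{i\psi}$ are algebraically independent. Let $\mathcal L$ be the algebraic closure of $\mathbb C(W,e^{i\psi})$.

Write $\mathcal L_0$ for the kernel of $\partial_z$ in $\mathcal L$. Expand the elements of $\mathcal K$ at $s=\infty$, with coefficients in $\mathcal L$. The chain rule is

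$$f'=\partial_zf+\psi'\partial_\psi f+\sigma s\partial_sf. \tag{3.7}$$

We may assume $p=O(q)$. There are four cases.

**Case 1: $\tau\to\infty$.** Here $\sigma\asymp\tau^2$ and $\kappa_\pm=O(\tau)$. In (II) also $\psi'=O(\tau)$. Since $q$ has a positive leading exponent, (3.7) gives $q'/q\asymp\tau^2$. Equation (3.1) gives $q'/q=O(\tau)$, a contradiction.

**Case 2: $\tau\to0$.** Here $\sigma=O(1)$, $r\to\pm1$ and $\kappa_\pm\asymp1/\tau$.

In (I), all logarithmic derivatives are bounded. Equation (3.1) gives $p\asymp q\asymp\tau$, contrary to $pq=s^2\tau^2$.

In (II), equation (3.3) gives $\tau h'/h\to\mp a$ and $\tau\psi'\to c$. The leading coefficient $h_0$ of $h$ therefore satisfies $c\,\partial_\psi h_0/h_0=\mp a$. This is impossible, because $a,c$ are real, $a\ne0$, and a constant value of $\partial_\psi h_0/h_0$ belongs to $i\mathbb Q$.

**Case 3: $\tau$ and $r$ have nonzero limits $\tau_0,r_0\in\mathcal L$.** All logarithmic derivatives are bounded, and $q\to\infty$. By (3.1), $1/p$ is bounded.

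*Case 3a: $p\to\infty$.* Put $C=\tau_0/r_0$ and $\mathcal D=\partial_z+(cr_0/C)\partial_\psi$. Equation (3.4) gives $\mathcal DC=-a$. By Lemma A.1, $C$ cannot be algebraic over $\mathbb C(W)$. Thus (II) holds, $\mathcal L$ is algebraic over $\mathbb C(X,C)$, and in these variables

$$\mathcal D=\delta^{-1}X\partial_X-a\partial_C,\qquad r_0=(1-C^2)^{-1/2}.$$

Expand $e^{i\psi}=\sum_j\Psi_j(C)X^j$ at $X=0$. Every nonzero coefficient is algebraic and satisfies

$$a\,\frac{\partial_C\Psi_j}{\Psi_j}=\frac j\delta-\frac{ic}{C\sqrt{1-C^2}}.$$

Expansion at $C=0$ gives $ic/a\in\mathbb Q$, so $c=0$. Expansion at $C=\infty$ gives $j=0$. Hence $e^{i\psi}$ is constant, contrary to (II).

*Case 3b: $p\asymp1$.* Then (I) holds, since $p\asymp h$ in (II). Also $N\to0$. Pass to the limit $s=\infty$, keeping the same names for the resulting algebraic functions of $W$. Expand them at a pole of $W$, where $\zeta\sim Z$, and write $p\asymp Z^m$ and $\tau\asymp Z^n$. Equations (3.1) and (3.4) give

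$$m+o(1)=-Q+\zeta\kappa_+,\qquad n+o(1)=-Q/2-aPr^3. \tag{3.8}$$

Eliminating $Q$ shows that $\zeta\kappa_++2aPr^3$ is bounded. This expression is $\asymp P$ if $n>0$, and $\asymp\zeta\tau^2$ if $n<0$. Thus $-\frac12\le n\le1$.

It follows that $\zeta\kappa_+$ is bounded, so $Q$ has a finite limit $Q_0$. Since $Q\asymp Z^{-1-m}$, we have $m\le-1$, with equality exactly when $Q_0\ne0$.

Suppose $n<1$. Then $\zeta\kappa_+\to0$, so $Q_0=-m$ and hence $Q_0=1$. The second equation in (3.8) becomes $n+\frac12=-a\lim Pr^3$. Its right side is nonzero exactly when $n=-\frac12$, a contradiction.

Therefore $n=1$, $r\to\varepsilon=\pm1$ and $P\to P_0\ne0$. Now (3.8) gives

$$m=-Q_0+(-\varepsilon a+ic)P_0,\qquad 1=-Q_0/2-\varepsilon aP_0.$$

If $Q_0=0$, then $m=1-ic/(\varepsilon a)$, contrary to $m\le-1$. So $m=-1$, and solving for $P_0,Q_0$ gives the values in (3.6).

The two successive limits therefore send the image of $\Delta$ to $\Delta(\mathcal P_\varepsilon)\ne0$. By Lemma 3.2, the trajectory is regular.

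**Case 4: $r\to0$.** Now $\tau=\tau_0+O(r^2)$ with $\tau_0=\pm i$. Put $\mu=a\tau_0-d$, which is not real. We have $\sigma\to0$, and $\psi'\to0$ in (II). Thus $f'=\partial_zf+o(f)$.

Equation (3.5) gives $v_2=O(1)+O(V^2)$. Since $v_1^2=h^2-v_2^2$, equation (3.2) gives

$$w'=\mu rv_2+o(rv_2)+O(rV). \tag{3.9}$$

The squared ground speed $E=V^2-2Ww-W^2$ satisfies

$$E'=-2g-2drV^2-2Ww'. \tag{3.10}$$

If $V$ is bounded, these equations give $\partial_zE\to-2g$, contrary to Lemma A.1. Hence $V\sim V_0s^k$ with $0<k<1$.

Both $w'$ and $E'$ are $o(V^2)$, so the coefficients of $s^{2k}$ in $w$ and $E$ lie in $\mathcal L_0$. Thus $V_0^2\in\mathcal L_0+\mathcal L_0W$. Lemma A.1 yields

$$V_0,\ V_0^3\notin\partial_z\mathcal L. \tag{3.11}$$

Moreover $\sigma\sim\mu r$, and $\psi'=o(r)$ in (II). Therefore

$$f'=\partial_zf+\mu r\,s\partial_sf+o(rf). \tag{3.12}$$

*Case 4a: $V=o(w)$.* Write $w=w_0s^j(1+e)$ with $e=o(1)$. By (3.9) and (3.12),

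$$\partial_zw/w=(1-j)\mu r+o(r).$$

Hence $w_0\in\mathcal L_0$, and the left side equals $\partial_z\log(1+e)$. Comparing coefficients of $s^{k-1}$ and using (3.11) gives $j=1$. Since $w=O(V^2)$, we get $k\ge\frac12$ and $rV^2\to\infty$.

For $Y=E/w$, equation (3.10) gives $Y'\sim-(2d+\mu)rV^2/w$. Also $s\partial_sY=(2k-1)V^2/w+o(V^2/w)$, including when $k=\frac12$. Consequently

$$\partial_zY\sim-2(d+k\mu)\,rV^2/w.$$

Its leading coefficient is a nonzero $\mathcal L_0$-multiple of $V_0^3$, contrary to (3.11).

*Case 4b: $w=O(V)$.* Then $\sin\psi=O(r)$, so (I) holds and $\mathcal L_0=\mathbb C$. We have $E\sim V^2$, $V_0\in\mathbb C$, and

$$\partial_zE=-2g-2(d+k\mu)rV^2+o(rV^2).$$

By Lemma A.1 the two displayed terms must cancel at leading order. Thus $k=\frac13$, $\partial_zE=O(1)$ and $\partial_zw=O(1/V)$.

We can therefore write $E=\bar V^2+O(1)$ and $w=\bar w+O(1/V)$, where $\bar V\sim V$ and the series $\bar V,\bar w$ have constant coefficients. With $\eta=\lim w/V\in\mathbb C$, the definition of $E$ gives

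$$V=\bar V+\eta W+o(1). \tag{3.13}$$

Both $s\sigma$ and $s\kappa$ equal $\mu V+O(V^{-3})$. Also $s\Omega v_1=\hat cV^2+O(V^{-2})$, where $\hat c=\pm c$. Hence

$$\begin{aligned}
s\,\partial_zw&=\mu V(w-s\partial_sw+W)+\hat cV^2+o(V),\\
s\,\partial_zE&=-2gs-2dV^3-2Wsw'-\mu V\,s\partial_sE+o(V^2).
\end{aligned}$$

The terms of order $V^2$ in the first line give $\hat c=-\frac23\mu\eta$. Thus $sw'=\frac13\mu\eta V^2+o(V^2)$. Now substitute (3.13). Modulo series with constant coefficients, the two right sides become

$$\mu\big(1-\tfrac23\eta^2\big)W\bar V+o(V),\qquad -\eta\big(6d+\tfrac43\mu\big)W\bar V^2+o(V^2).$$

Apply Lemma A.1 to the coefficients of $s^{1/3}$ and $s^{2/3}$, respectively. The first gives $\eta^2=\frac32$ and the second gives $\eta=0$, a contradiction.

Only Case 3b remains, and there the trajectory is regular. ∎

### 3.4. Controllability of dynamic soaring

**Theorem 3.5.** *Let $\ell,d,g,\delta,W_0>0$, and let $\mathbf x_0$ be any state with $\cos\phi_0\ne0$. The following are equivalent:*

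1. *$\mathbf x_0$ is not planar, that is, $\sin\phi_0\ne0$ or $\cos\psi_0\ne0$;*
2. *the reference trajectory $\mathbf x^*$ is regular;*
3. *system (2.3) is LC along $\mathbf x^*$.*

*When they hold, the conclusion of Theorem 3.1 holds on every time interval along $\mathbf x^*$. When they fail, there is $T_0>0$ such that $\mathbf x^*([0,T_0])$ lies in the boundary of $R(\mathbf x_0,\le T_0)$, even if $U=\mathbb R$.*

*If instead $\cos\phi_0=0$, then (2) and (3) hold for all $\mathbf y_0$ outside a closed set of measure zero.*

*Proof.* **(1) implies (2).** By Lemma 3.3, $W$ and $s$ are algebraically independent. By Lemma 3.4, we may assume that $\tau$ is transcendental over $\mathcal F=\mathbb C(W,s,e^{i\psi})$.

Suppose $e^{i\psi}$ is algebraic over $\mathbb C(W,s)$. Differentiating its minimal polynomial and using (3.3) gives $\alpha_0,\alpha_1\in\mathcal F$ with

$$c\tau+\frac{c+G\cos\psi/s}{\tau}=\alpha_0+\alpha_1r(a\tau-d).$$

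Since $r\notin\mathcal F(\tau)$, we have $\alpha_1=0$. Comparing powers of $\tau$ gives $c=0$ and $\cos\psi\equiv0$, contrary to (1).

Thus $\mathcal K$ has transcendence degree four. It is algebraic over $\mathbb C(\zeta,P,Q,N)$, so these four elements are algebraically independent and $\mathcal R\to\mathcal K$ is injective. Lemma 3.2 gives (2).

**(2) implies (3).** This follows from Theorem 3.1.

**Planar states are not LC.** Define

$$H(\mathbf y,\lambda)=\max_\phi\lambda\cdot\mathbf F(\mathbf y,\phi)=\lambda\cdot\mathbf F_0(\mathbf y)+\ell V\sqrt{\lambda_\gamma^2+\lambda_\psi^2\sec^2\gamma},$$

where $\mathbf F_0$ is $\mathbf F$ without its lift terms. The pair $(\dot z,\dot V)$ never vanishes, because $\dot z=0$ implies $\dot V=-dV^2$. At a planar state we can therefore choose $\lambda_0$ with

$$\lambda_{0,x}=\lambda_{0,\psi}=0,\qquad \lambda_{0,\gamma}=\cos\phi_0,\qquad H(\mathbf y_0,\lambda_0)=0.$$

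The function $H$ is smooth near $(\mathbf y_0,\lambda_0)$, and $\partial_\lambda H=\mathbf F(\mathbf y_0,\phi_0)\ne0$ at that point. Prescribe the data $\lambda_0\cdot(\mathbf y-\mathbf y_0)$ on a hyperplane through $\mathbf y_0$ transverse to this vector. The method of characteristics [6, §3.2] gives a smooth local solution of

$$H(\mathbf y,\nabla\Phi)=0,\qquad \Phi(\mathbf y_0)=0,\qquad \nabla\Phi(\mathbf y_0)=\lambda_0.$$

By (2.2), the set $\{\psi=\psi_0,\ \lambda_x=\lambda_\psi=0\}$ is locally invariant under the Hamiltonian flow. On it, near $\lambda_0$, the maximizing angle is $\phi_0$. The characteristic through $\mathbf y_0$ is therefore the reference trajectory. Along it, $\dot\Phi=H=0$.

Along every controlled trajectory near $\mathbf y_0$, we have $\dot\Phi\le0$. Since $\mathbf F$ is locally bounded uniformly in $\phi$, all such trajectories from $\mathbf y_0$ stay for a common time $T_0$ in a neighborhood where $\nabla\Phi\ne0$. Hence $R(\mathbf x_0,\le T_0)\subset\{\Phi\le0\}$, while $\mathbf x^*$ lies in $\{\Phi=0\}$. This proves the boundary assertion.

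**Knife-edge states.** Lemma 3.2 also applies when $a=0$. On each region $\pm\gamma>0$, the functions $\zeta,P,Q,N$ of $(z,V,\gamma,\psi)$ are algebraically independent. Thus $\Delta$ is a nonzero analytic function there. Every initial state outside the closed null set $\{\gamma=0\}\cup\{\Delta=0\}$ gives a regular trajectory. ∎

The state (1.1) has $\phi_0=-0.1$, so the theorem of [5] is a special case.

**Remark 3.6.** The argument for planar states also works for $W_0=0$. By rotational symmetry, every wings-level flight in still air then fails to be LC. An arbitrarily weak logistic shear makes all of them LC, except those parallel to the wind.

## 4. Dynamic soaring under extremum seeking control

The ESC law of [5] multiplies an analytic objective $J(\mathbf x)$ by one sinusoid and adds another. With an overall gain $\epsilon$ and $U=\mathbb R$, it has the form

$$u=\epsilon\,[J(\mathbf x)u_1(t)+u_2(t)]. \tag{4.1}$$

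Theorem 3.5 extends to the trajectories that this law produces.

**Corollary 4.1.** *Let $J,u_1,u_2$ be real analytic, and let $\mathbf x_0$ be a nonplanar state with $\cos\phi_0\ne0$. For all but finitely many $\epsilon\in\mathbb R$, the trajectory of (2.3) and (4.1) from $\mathbf x_0$ is regular throughout its interval of existence.*

*Proof.* Along this trajectory, set $\mathbf b_0=\mathbf b$ and $\mathbf b_{j+1}=(\partial_{\mathbf x}\mathbf f)\mathbf b_j-\dot{\mathbf b}_j$. For an adjoint solution $\lambda$, the $j$th derivative of $\lambda\cdot\mathbf b$ is $(-1)^j\lambda\cdot\mathbf b_j$. By analyticity, the trajectory is regular exactly when the vectors $\mathbf b_j(0)$ span $\mathbb R^7$.

These vectors are polynomial in $\epsilon$. By Theorem 3.5, some seven of them have a nonzero determinant at $\epsilon=0$. That determinant has finitely many zeros. ∎

For these gains, any sufficiently small error in the seven states can be removed exactly, during any prescribed part of the maneuver, by a small smooth change of the roll rate.

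## 5. Conclusions

In the logistic wind model, and away from knife-edge flight, local controllability by rolling depends only on the initial roll and heading angles. It fails exactly for wings-level flight parallel to the wind, whatever the altitude, airspeed, climb angle and positive parameters.

We have not determined the exceptional knife-edge states, if any exist. The results are local and do not assert the existence of energy-neutral cycles. The proof uses the logistic form of the wind, so other profiles require a separate analysis.

## Appendix A. Puiseux series

Puiseux series over an algebraically closed field of characteristic zero form an algebraically closed field [14, Chapter IV]. Derivations extend uniquely to algebraic extensions in characteristic zero. Algebraic functions can therefore be expanded and differentiated term by term. An algebraic function of one variable with no poles is constant.

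If $f\asymp Z^j$, then $\partial_Zf/f=j/Z+o(1/Z)$ with $j\in\mathbb Q$. No derivative $\partial_Zf$ has a $Z^{-1}$ term. We use three consequences.

- The logarithmic derivative of an algebraic function of $C$ tends to zero at $C=\infty$.
- If $f$ is algebraic in $X$ and $f\asymp G^j$ at $X=0$ or $X=\infty$, then $f'/f\to j/\delta$ or $-j/\delta$, respectively.
- If $f$ is algebraic over $\mathbb C(W,e^{i\psi})$ and $\partial_\psi f/f$ is constant, then that constant lies in $i\mathbb Q$. This follows by expansion at $e^{i\psi}=0$.

**Lemma A.1.** *Let $\mathcal L,\mathcal L_0$ be as in Lemma 3.4. Suppose $f\in\partial_z\mathcal L$ and $f^2=(\alpha_0+\alpha_1W)^n$, with $\alpha_0,\alpha_1\in\mathcal L_0$ and an integer $n\ge1$. Then $\alpha_0=\alpha_1=0$. In particular, no nonzero element of $\mathcal L_0+\mathcal L_0W$ belongs to $\partial_z\mathcal L$.*

*Proof.* Since $\partial_z=\delta^{-1}X\partial_X$, the expansions of $f$ at $X=0$ and $X=\infty$ have zero constant term. Both expansions are bounded. The squares of their constant terms are $\alpha_0^n$ and $(\alpha_0+\alpha_1W_0)^n$, so both of these vanish. ∎

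## Appendix B. The controllability determinant

We prove Lemma 3.2. On an interval where $s\ne0$, use $z$ as the independent variable. System (2.2) is then (3.1) together with

$$t'=1/s,\qquad (x+iy)'=(p-iW)/s,\qquad (x-iy)'=(q+iW)/s.$$

Write the variations of $p,q,s,t,x+iy,x-iy$ at fixed altitude as

$$p\xi_1,\quad q\xi_2,\quad s\zeta^2\xi_3,\quad \zeta^3\xi_4/s,\quad \zeta p\xi_5/s,\quad \zeta q\xi_6/s.$$

A variation $\tilde{\mathbf y}$ at fixed time corresponds to $\tilde{\mathbf y}-\mathbf y'\tilde z$ at fixed altitude, with time variation $-\tilde z/s$. Thus $\xi$ is an invertible complex linear transform of $\tilde{\mathbf y}$. The variation $\tilde\phi$ is unchanged, because the reference roll angle is constant.

Put $\theta=\zeta\,d/dz$ and $\omega=(\xi_1+\xi_2)/2-\zeta^2\xi_3$, the relative variation of $\tau$. Linearization gives

$$\begin{aligned}
\theta\xi_1&=Q\xi_1+\zeta\tilde\kappa_+,\\
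\theta\xi_2&=-N\xi_2+\zeta\tilde\kappa_-,\\
\theta\xi_3&=-2\zeta'\xi_3+\tilde\sigma/\zeta,\\
\theta\xi_4&=(\zeta\sigma-3\zeta')\xi_4-\xi_3,\\
\theta\xi_5&=(\zeta\sigma-\zeta'+Q-\zeta\kappa_+)\xi_5+\xi_1-(1-Q)\zeta^2\xi_3,\\
\theta\xi_6&=(\zeta\sigma-\zeta'-N-\zeta\kappa_-)\xi_6+\xi_2-(1+N)\zeta^2\xi_3,
\end{aligned}$$

where

$$\begin{aligned}
\zeta\tilde\kappa_\pm&=\Big[P(ar\mp icr^2)+\frac{\tau^2}r\big(-d\zeta+P(-a\pm2icr)\big)\Big]\omega+P(cr\pm iar^2)\tilde\phi,\\
\tilde\sigma/\zeta&=\frac{2g\zeta}{s^2}\xi_3+\frac1P\Big[\Big(ar+\frac{(a\tau-d)\tau}r\Big)\omega-cr\tilde\phi\Big].
\end{aligned}$$

This has the form $\theta\xi=A\xi+B\tilde\phi$ with entries in $\mathcal R$, because

$$\zeta'=1+\frac\zeta\delta,\qquad \tau=\frac\zeta P,\qquad \frac1W=\frac\zeta{W_0(\zeta+\delta)},\qquad \frac1{s^2}=-\frac{\tau^2QN}{W^2}.$$

The operator $\theta$ acts on $\mathcal R$ as a derivation. With $\Theta=g\zeta/s^2-aPr^3-(Q-N)/2$, its values on the generators are

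$$\theta\zeta=\zeta\zeta',\qquad \theta P=P(\zeta'-\Theta),\qquad \theta r=\tau^2\Theta/r,$$

$$\theta Q=Q(Q-1-\zeta\kappa_+),\qquad \theta N=-N(1+N+\zeta\kappa_-).$$

Following Silverman and Meadows [11], define

$$B_0=B,\qquad B_{j+1}=AB_j-\theta B_j,\qquad \Delta=\det(B_0,\dots,B_5).$$

Suppose the trajectory is not regular. Then a nonzero adjoint solution for (2.3) has $\lambda_\phi\equiv0$ on an interval. Its other six components form a nonzero adjoint solution for (2.2) that annihilates $\partial_\phi\mathbf F$. On a subinterval where $s\ne0$, transform this solution to the coordinates $\xi$ and differentiate repeatedly. It annihilates every $B_j$, so $\Delta=0$ in $\mathcal K$.

It remains to prove $\Delta(\mathcal P_\varepsilon)\ne0$. At this point,

$$\zeta\kappa_+=\beta,\qquad \zeta\kappa_-=3,\qquad \Theta=1.$$

Hence $\theta f$ vanishes there for every $f\in\mathcal R$. It follows that $\Delta(\mathcal P_\varepsilon)$ is the Kalman determinant of the constant pair $(A,B)(\mathcal P_\varepsilon)$. With $\nu=i\varepsilon\tilde\phi$ and $\omega=(\xi_1+\xi_2)/2$, that system is

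$$\begin{aligned}
\theta\xi_1&=(1+\beta)\xi_1-\beta(\omega+\nu),&\theta\xi_4&=-3\xi_4-\xi_3,\\
\theta\xi_2&=3(\nu-\omega),&\theta\xi_5&=\xi_1,\\
\theta\xi_3&=-2\xi_3-\frac{(3+\beta)\omega+(3-\beta)\nu}{2P^2},\quad&\theta\xi_6&=-4\xi_6+\xi_2.
\end{aligned}$$

The Kalman determinant is nonzero exactly when the six entries of $(\Lambda I-A)^{-1}B$ are linearly independent functions of $\Lambda$ over $\mathbb C$. Put

$$\chi(\Lambda)=2\Lambda^2+(1-\beta)\Lambda-3(1+\beta),$$

$$n(\Lambda)=(3+\beta)\big[(3-\beta)\Lambda-3(1+\beta)\big]+(3-\beta)\chi(\Lambda).$$

Substitution shows that the six transfer functions from $\nu$, multiplied by $\chi$, are

$$-2\beta(\Lambda+3),\qquad 6(\Lambda-1),\qquad -\frac{n(\Lambda)}{2P^2(\Lambda+2)},$$

$$\frac{n(\Lambda)}{2P^2(\Lambda+2)(\Lambda+3)},\qquad -\frac{2\beta(\Lambda+3)}\Lambda,\qquad \frac{6(\Lambda-1)}{\Lambda+4}.$$

Since $|\beta|=3$, both $n(-3)=-24\beta$ and $n(-2)=-18(1+\beta)$ are nonzero. In any linear relation, the poles at $-4,0,-3,-2$ successively eliminate the sixth, fifth, fourth and third functions. The first two are independent. Hence $\Delta(\mathcal P_\varepsilon)\ne0$. ∎

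## References

1. R. M. Bianchini and G. Stefani, *Graded approximations and controllability along a trajectory*, SIAM J. Control Optim. 28 (1990), 903–924.
2. G. D. Bousquet, M. S. Triantafyllou and J.-J. E. Slotine, *Optimal dynamic soaring consists of successive shallow arcs*, J. R. Soc. Interface 14 (2017), 20170496.
3. H. Chiba, *Weights, Kovalevskaya exponents and the Painlevé property*, Ann. Inst. Fourier 74 (2024), 811–848.
4. J.-M. Coron, *Control and Nonlinearity*, AMS, 2007.
5. S. A. Eisa and S. Pokhrel, *Analyzing and mimicking the optimized flight physics of soaring birds: a differential geometric control and extremum seeking system approach with real time implementation*, SIAM J. Appl. Math. (2023); arXiv:2207.08564.
6. L. C. Evans, *Partial Differential Equations*, 2nd ed., AMS, 2010.
7. S. Martini, D. Kunwar and S. A. Eisa, *Universal extremum seeking mechanism for lift variation in soaring birds flight: a new paradigm in computational physics and biology*, arXiv:2605.20232.
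8. I. Mir, H. Taha, S. A. Eisa and A. Maqsood, *A controllability perspective of dynamic soaring*, Nonlinear Dynam. 94 (2018), 2347–2362.
9. S. Pokhrel and S. A. Eisa, *A novel hypothesis for how albatrosses optimize their flight physics in real-time: an extremum seeking model and control for dynamic soaring*, arXiv:2202.12822.
10. G. Sachs, *Minimum shear wind strength required for dynamic soaring of albatrosses*, Ibis 147 (2005), 1–10.
11. L. M. Silverman and H. E. Meadows, *Controllability and observability in time-variable linear systems*, SIAM J. Control 5 (1967), 64–73.
12. E. D. Sontag, *Universal nonsingular controls*, Systems Control Lett. 19 (1992), 221–224.
13. H. Umemura, *Second proof of the irreducibility of the first differential equation of Painlevé*, Nagoya Math. J. 117 (1990), 125–171.
14. R. J. Walker, *Algebraic Curves*, Princeton University Press, 1950.
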